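\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bN}{\widehat\beta_{\mathrm{NN}}}
\newcommand{\bG}{\widehat\beta_{\mathrm{GD}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stable Neumann Networks Can Be Quadratically\\
Shallower than Unrolled Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann networks and unrolled gradient descent are built from the same block and coincide
when the learned component is linear. We show that the depths they need can differ
quadratically when the block is \emph{stable}, meaning that the learned component is a
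multiple of the residual of a nonexpansive denoiser and the step size obeys the usual bound.
Suppose the forward operator has orthonormal rows, and let $\kappa<\infty$ be its squared
restricted condition number on a union of subspaces. To recover the union exactly from
noise-free data, stable unrolled gradient descent needs at least $\kappa-1$ blocks, and a
stable Neumann network needs at least $\sqrt\kappa-1$. We construct a stable Neumann network
with $O(\sqrt\kappa)$ blocks, provided the null space has $n\,\mathrm{polylog}\,\kappa$
spare dimensions orthogonal to the images, where $n$ is the dimension spanned by the
measurements. Zero padding supplies such dimensions. If they are discarded from the output,
then $3n+1$ of them suffice, and the learned component can be the gradient of a smooth convex
regularizer. Finally, for odd and homogeneous learned components, the optimal depth on a
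single subspace with enough spare dimensions has order exactly $\sqrt{\kappa\log\kappa}$.
These results concern what the networks can represent, not what training finds.
\end{abstract}

\section{Stability and Depth}

We consider the recovery of an image $\beta\in\reals^p$ from linear measurements
$y=X\beta$, where $X\in\reals^{m\times p}$ is known. Many learned solvers repeat a block
that combines $X^\top X$ with a trainable map $R$. An unrolled gradient descent network
feeds the data into every block and returns the last iterate. The Neumann network of Gilton,
Ongie and Willett \cite{GOW} feeds the data into the first block only and returns the sum of
all iterates.

The theory in \cite{GOW} does not distinguish the two designs. It assumes that $X$ has
orthonormal rows and is injective on each of finitely many subspaces, whose images under $X$
meet pairwise only at zero. Theorem~1 there gives a piecewise linear $R^*$ for which the
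Neumann network with $B$ blocks and step size $\eta$ has error at most
$(1-\eta)^{B+1}\|X\beta\|$ on the union. Corollary~1 there gives the same bound for gradient
descent.

The conditioning of the problem is absent from this bound, because nothing constrains $R^*$.
Indeed, with an arbitrary $R$, one block realizes every estimator. The architecture, however,
is derived by taking $R$ to be the gradient of a regularizer. The pieces of $R^*$ are
nilpotent matrices, and a nonzero nilpotent matrix is neither symmetric nor monotone. This
leads to our question: \emph{how many blocks are needed when $R$ must be stable in the way
that the gradient of a smooth convex regularizer is?}

Throughout, $X$ has orthonormal rows, the images lie in a union of subspaces with finite
squared restricted condition number $\kappa$, and the networks are stable.
Section~\ref{sec:setup} defines these terms. We prove the following.
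\begin{itemize}
\item Unrolled gradient descent needs $\kappa-1$ blocks for exact recovery, even with
different weights in each block. So does a Neumann network with linear $R$.
\item Given enough spare dimensions in the null space of $X$, the least depth of an exact
Neumann network is $\Theta(\sqrt\kappa)$ for \emph{every} such union. The subspaces may
intersect and may be infinite in number.
\item If the spare coordinates are discarded from the output, a convex regularizer attains
depth $O(\sqrt\kappa)$.
\item The map $R^*$ of \cite{GOW} commutes with multiplication by real scalars. Keeping this
symmetry costs exactly a factor of order $\sqrt{\log\kappa}$, on a single subspace with
enough spare dimensions. Keeping both symmetry and convexity forces depth
$\Omega(\kappa^{2/3})$ there.
\end{itemize}
Thus, with spare dimensions, the Neumann network guarantee of \cite{GOW} can be made exact and
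stable at depth $O(\sqrt\kappa)$ and at no smaller order. The companion guarantee for gradient
descent cannot.

\section{Previous Work}

\subsection{Depth of Unrolled Networks}
Convergence of weight-tied solvers under Lipschitz conditions is studied in \cite{DEQ}, and
the sensitivity of unfolded forward--backward iterations in \cite{CDP}. Atchad\'e, Liu and Zhu
\cite{ALZ} relate the statistically appropriate depth of a gradient descent network to the
convergence rate of the underlying iteration. Our lower bound for gradient descent is a
routine nonlinear version of the classical fact that $k$ Landweber steps amplify data errors
by at most $\sqrt k$ \cite[Ch.~6]{EHN}.

Quadratic savings in the number of iterations are familiar from momentum and semi-iterative
methods \cite[Ch.~6]{EHN}, and efficient networks can be obtained by emulating faster
algorithms \cite{Col,DMU}. Those approaches change the iteration. Here the architecture of
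\cite{GOW} is kept, and with a stable linear component it offers no saving at all. We know of
no earlier depth separation between the two architectures.

\subsection{Constrained Learned Components}
Using a denoising residual in place of a gradient is the idea of regularization by denoising
\cite{RED}. Nonexpansive denoisers \cite{PRTW} and smooth convex regularizers \cite{Gou} are
learned in practice because they give convergence guarantees. Adding zero coordinates to make
a constrained dynamical model more expressive is also a known device \cite{DDT}.

\subsection{Orbits of Nonexpansive Maps}
A stable Neumann network outputs an unnormalized Ces\`aro mean of an orbit of a firmly
nonexpansive map. Genel and Lindenstrauss \cite{GL} built such orbits that keep their norm
while becoming orthogonal to their past; see also Hundal \cite{Hun}. The closest work to our
main construction is that of Bauschke and Tung \cite{BT}. They move ever more slowly along a
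curve with a translation-invariant Gram kernel, apply Kirszbraun's theorem, and obtain
Ces\`aro means that fail to converge strongly. We borrow this strategy. Our problem further
requires one orbit for each image, an exactly prescribed sum, compatibility with $X^\top X$,
and few dimensions.

For odd maps, inner products along an orbit are almost translation invariant, a fact that
underlies strong ergodic theorems such as \cite{Wit}. We start from that fact to prove a sharp
logarithmic decay rate for odd homogeneous blocks.

\section{Stable Neumann Networks}\label{sec:setup}

\subsection{Architectures}
Given $\eta>0$ and $R:\reals^p\to\reals^p$, define the block
$F(z)=z-\eta X^\top Xz-\eta R(z)$. The two estimators with $B$ blocks are
\[
\bN(y)=\sum_{t=0}^B F^t(\eta X^\top y)
\qquad\text{and}\qquad \bG(y)=\beta^{(B)},
\]
where $\beta^{(0)}=\eta X^\top y$ and $\beta^{(t+1)}=F(\beta^{(t)})+\eta X^\top y$. They agree
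when $R$ is linear \cite{GOW}.

\subsection{Stability}
We call the pair $(\eta,R)$, and either network built from it, \emph{stable} if for some $L>0$
\begin{equation}\label{eq:stable}
\ip{R(z)-R(z')}{z-z'}\ge \tfrac1L\|R(z)-R(z')\|^2\quad\text{for all }z,z',
\qquad \eta\le\frac1{1+L}.
\end{equation}
The first condition says precisely that $R=\frac L2(I-D)$ with $D$ nonexpansive. By the
Baillon--Haddad theorem \cite{BC}, it holds for the gradient of any convex function with
$L$-Lipschitz gradient. We call $R$ \emph{symmetric} if $R(az)=aR(z)$ for all $a\in\reals$.
As in the theory of \cite{GOW}, we do not fix a parameterization of $R$.

\subsection{Conditioning and Spare Dimensions}
Let $\cM\ne\{0\}$ be a union of linear subspaces of $\reals^p$, and put
\[
\kappa=\sup_{\substack{\beta,\beta'\in\cM\\ \beta\ne\beta'}}
\frac{\|\beta-\beta'\|^2}{\|X(\beta-\beta')\|^2},
\qquad
\kappa_0=\sup_{0\ne\beta\in\cM}\frac{\|\beta\|^2}{\|X\beta\|^2}.
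\]
Then $1\le\kappa_0\le\kappa$, and $\kappa_0=\kappa$ for a single subspace. Our standing
assumptions are that $XX^\top=I$ and $\kappa<\infty$. The hypotheses of \cite{GOW} imply both.
An estimator $\widehat\beta$ is \emph{exact} if $\widehat\beta(X\beta)=\beta$ for all
$\beta\in\cM$.

Let $n=\dim\spn(X\cM)$, and define the \emph{spare space}
\[
\cW=\ker X\cap\cM^\perp .
\]
For $K$ subspaces of dimension $d$, we have $n\le\min(m,Kd)$ and $\dim\cW\ge p-m-Kd$.
Appending zero coordinates to the images and zero columns to $X$ enlarges $\cW$ without
changing $y$, $n$ or $\kappa$. All our lower bounds hold whatever the size of $\cW$.

\section{Theory}

We write $C$ and $c$ for positive absolute constants. Proofs are in the Appendix.

\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
For a stable pair, $\bG$ is $\sqrt{B+1}$-Lipschitz and $\bN$ is $(B+1)$-Lipschitz. Hence
exactness requires $B+1\ge\kappa$ for $\bG$ and $B+1\ge\sqrt\kappa$ for $\bN$. These bounds
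remain true if each block uses its own stable pair, and if an orthogonal projection is applied
to the output.
\end{lemma}

Allowing an error does not remove the obstruction for gradient descent. If its error is at
most $\|\beta\|/2$ on $\cM$, then comparing $\beta$ with $-\beta$ gives $B+1\ge\kappa_0/4$.

\subsection{Images Belonging to a Union of Subspaces}

Our main result is that Neumann networks attain their lower bound.

\begin{theorem}\label{thm:main}
If $B\ge C\sqrt\kappa$ and $\dim\cW\ge Cn(\log B)^{16}$, then there is a stable Neumann
network with $B$ blocks that is exact on $\cM$.
\end{theorem}

The idea is to store the measurements in $\cW$, where $X^\top X$ does not damp them. The stored
copy keeps a norm comparable to $\|y\|$ for a constant fraction of the blocks. It can therefore
steer a term of size about $\|\beta\|/B\le\sqrt\kappa\|y\|/B$, and the skip connections add
these terms up to $\beta$. The stored copy also enters the sum. We make it oscillate, ever more
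slowly, so that its contribution is small enough to be cancelled.

\begin{corollary}\label{cor:noise}
Let $B=\lceil C\sqrt\kappa\rceil$ in Theorem~\ref{thm:main}. Then
$\|\bN(X\beta+e)-\beta\|\le (C+2)\sqrt\kappa\,\|e\|$ for all $\beta\in\cM$ and
$e\in\reals^m$. No estimator satisfies such a bound with a factor below $\sqrt\kappa$.
\end{corollary}

If the spare coordinates are treated as hidden channels and left out of the output, no
cancellation is needed. A much simpler construction then works with a convex regularizer.

\begin{theorem}\label{thm:convex}
Let $\Pi$ be the orthogonal projection onto $\cW^\perp$. If $B\ge C\sqrt\kappa$ and
$\dim\cW\ge3n+1$, then there is a convex $r:\reals^p\to\reals$ with $19$-Lipschitz gradient
such that, for $R=\nabla r$ and $\eta=1/20$, the estimator $\Pi\bN$ is exact on $\cM$.
\end{theorem}

Here the storage is done by terms of the form $\frac12(u-x)_+^2$. Such a term raises a spare
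coordinate $x$ towards a measured coordinate $u$, but does not pull it back when $u$ decays.

\subsection{Symmetric Learned Components}

Both constructions treat $y$ and $-y$ differently. The next result shows that optimal depth
requires giving up symmetry.

\begin{theorem}\label{thm:sym}
\begin{enumerate}
\item[(a)] If $(\eta,R)$ is stable and $R$ is symmetric, then
\[
\|\bN(y)\|\le C\,\frac{B+1}{\sqrt{\log(B+2)}}\,\|y\|.
\]
Hence exactness requires $B+1\ge c\sqrt{\kappa_0\log(2\kappa_0)}$.
\item[(b)] If $B\ge C\sqrt{\kappa\log(2\kappa)}$ and $\dim\cW\ge Cn(\log B)^{16}$, then there
is an exact stable Neumann network with $B$ blocks and symmetric $R$.
\item[(c)] If, in (a), $R$ is also the gradient of a convex function, then
$\|\bN(y)\|\le\frac43(B+1)^{3/4}\|y\|$. Hence exactness requires
$B+1\ge\frac23\kappa_0^{2/3}$.
\end{enumerate}
The lower bounds also apply to $\Pi\bN$.
\end{theorem}

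The logarithm arises as follows. Iterates that are $h$ blocks apart are typically almost
orthogonal at times well below $h$, and almost equal at times well above $h^2$. A symmetric
block must give up about half of the squared norm to make this change. There is room for about
$\log_2\log B$ successive changes, which leaves a fraction of order $1/\log B$.

Table~\ref{tab} collects the bounds for one subspace. The ideal estimator is then linear, yet
for large $\kappa$ a stable Neumann network of optimal depth must be nonlinear.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
Stable learned component & Gradient descent & Neumann network\\ \hline
linear & $\ge\kappa-1$ & $\ge\kappa-1$\\
symmetric convex gradient & $\ge\kappa-1$ & $\ge\frac23\kappa^{2/3}-1$\\
symmetric & $\ge\kappa-1$ & $\Theta(\sqrt{\kappa\log\kappa})$\\
convex gradient, output projected & $\ge\kappa-1$ & $\Theta(\sqrt\kappa)$\\
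no further restriction & $\ge\kappa-1$ & $\Theta(\sqrt\kappa)$
\end{tabular}
\caption{\small Least number of blocks for exact recovery of a single subspace with
$\kappa\ge2$, given the spare dimensions required by the theorems.}\label{tab}
\end{table}

\section{Discussion and Conclusions}

The empirical advantage of Neumann networks was tentatively attributed in \cite{GOW} to their
training landscape. Under a stability constraint they also have an advantage in what they can
represent. We do not claim that this explains those experiments. The networks there were
unconstrained and had few blocks, while our constants are very large. We have not tried to
optimize these constants or the exponent $16$.

Our maps $R$ depend on $X$, $\cM$ and $B$. They come from extension theorems, and we do not
bound the size of a neural network that would approximate them. We leave open how many spare
dimensions are necessary, whether the projection can be removed from
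Theorem~\ref{thm:convex}, and whether the exponent in Theorem~\ref{thm:sym}(c) can be raised.

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma~\ref{lem:lower} and Corollary~\ref{cor:noise}}

Let $u=z-z'$, $v=R(z)-R(z')$ and $e\in\reals^m$, and put
$u^+=u-\eta X^\top(Xu-e)-\eta v$. By Cauchy--Schwarz and \eqref{eq:stable},
\[
\|u-u^+\|^2\le\eta^2(1+L)\big(\|Xu-e\|^2+\|v\|^2/L\big)\le\eta\|Xu-e\|^2+\eta\ip vu .
\]
Expanding $\|u^+\|^2$ and inserting this bound gives
\[
\|u^+\|^2\le\|u\|^2+\eta\|e\|^2-\eta\|Xu\|^2-\eta\ip vu .
\]
Take $e=y-y'$. The squared distance between two gradient descent trajectories starts at no
more than $\|e\|^2$ and grows by at most $\|e\|^2$ per block. This proves the bound for $\bG$.
Taking $e=0$ in the two displays gives
\begin{equation}\label{eq:diss}
\|u\|^2-\|u^+\|^2\ge\max\{\eta\|Xu\|^2,\ \|u-u^+\|^2\},\qquad u^+=F(z)-F(z').
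\end{equation}
So $F$ is nonexpansive and each summand of $\bN$ is $1$-Lipschitz. An exact estimator has
Lipschitz constant at least $\sqrt\kappa$, and projections do not increase Lipschitz
constants. Weight tying was not used. This proves the lemma.

The upper bound in Corollary~\ref{cor:noise} follows from exactness and the lemma. For the
lower bound, suppose an estimator achieves a factor $\Gamma$, and apply it to
$X(\beta+\beta')/2$. The triangle inequality gives
$\|\beta-\beta'\|\le\Gamma\|X(\beta-\beta')\|$, so $\Gamma\ge\sqrt\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:sym}(b)}

We call these the \emph{general case} and the \emph{symmetric case}. The symbols $\lesssim$,
$\asymp$ and $O(\cdot)$ hide absolute constants that do not depend on the integer $k_0$
introduced below. We first fix $k_0$ sufficiently large and then take $B$ sufficiently large.
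Terms $o(1)$ tend to zero as $B\to\infty$, uniformly in all other data.

Let $\Omega=\{\beta\in\cM:\|X\beta\|=1\}$ and $Y=\spn(X\cM)$. Write $y=X\beta$ and
$y'=X\beta'$. It is convenient to number the iterates from a constant $t_0$ to $t_1=t_0+B$.

\paragraph{Step 1: reduction to an inequality.}
For a function $f_t(\beta)$, write $f^+_t=f_{t+1}$ and $\Delta f=f-f^+$. Given
$\xi,\xi'\ge0$, images $\beta,\beta'\in\Omega$ and integers $t_0\le s\le t<t_1$, write
\[
[f]=\xi f_s(\beta)-\xi'f_t(\beta'),\qquad h=t-s .
\]
We will find an absolute constant $\eta\le1/3$ and vectors $z_t(\beta)$ such that
$z_{t_0}=X^\top y$, $\eta\sum_{t=t_0}^{t_1}z_t=\beta$, and, for all choices above,
\begin{equation}\label{eq:goal}
\ip{[\Delta z]}{[z]}\ge3\|[\Delta z]\|^2+2\eta\|X[z]\|^2 .
\end{equation}
In the symmetric case $z_t$ will be odd in $\beta$.

To see that this suffices, put $v=\Delta z-\eta X^\top Xz$. By \eqref{eq:goal},
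\[
\ip{[v]}{[z]}\ge3\|[\Delta z]\|^2+\eta\|X[z]\|^2\ge\tfrac32\|[v]\|^2 .
\]
Hence $D(\xi z_t)=\xi(z_t-3v_t)$, for $t<t_1$, is well defined and nonexpansive on its domain.
By Kirszbraun's theorem \cite{Kir}, it has a nonexpansive extension $D:\reals^p\to\reals^p$.
Then $R=(I-D)/(3\eta)$ satisfies \eqref{eq:stable} with $L=2/(3\eta)$, and
$F(\xi z_t)=\xi z_{t+1}$. Thus $\bN(\xi X\beta)=\xi\beta$ for all $\xi\ge0$ and
$\beta\in\Omega$, which is exactness.

In the symmetric case, the nonexpansive extensions form a convex set. It is compact under
pointwise convergence, since they all fix $0$. It is preserved by the commuting continuous
affine maps $D\mapsto a^{-1}D(a\,\cdot)$, $a\ne0$. By the Markov--Kakutani theorem \cite{DS},
these maps have a common fixed point, which gives a symmetric $R$.

\paragraph{Step 2: storing the measurements.}
Let $\ell_k=2^k+k^2$, $j_0=\ell_{k_0}$ and $t_0=2^{j_0}$. Define $J$ by
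$2^{J+1}\le t_1<2^{J+2}$, so that $B\asymp2^J$. For $j\ge j_0$ set
\[
\eps_j=j^{-7},\qquad \omega_j=2^{-\ell_k+k^2/4}\quad(\ell_k\le j<\ell_{k+1}),
\qquad \eta=\omega_{j_0}^2 .
\]
Call $j$ a \emph{jump} if $\omega_{j+1}\ne\omega_j$. For $\ell_k\le j<\ell_{k+1}$ we have
$j\le2^{k+2}$, $\omega_j2^j\ge2^{k^2/4}$ and $\omega_j^22^j\le2^{-k^2/2+2k+1}$. Therefore, for
$i\in\{j,j+1\}$,
\begin{equation}\label{eq:freq}
\omega_i2^j\ge\eps_j^{-2},\qquad \omega_i^22^j\le\eps_j,\qquad
\omega_{j+1}\le\eps_j\omega_j\ \text{ if $j$ is a jump}.
\end{equation}
There are at most $\log_2J$ jumps below $J$, and $j_0$ is not a jump.

The density $(1-|\nu|)_+$ has characteristic function $\rho_*(x)=(\sin(x/2)/(x/2))^2$. Sample
$\nu_1,\dots,\nu_N$ independently from it, and let $\rho(x)=N^{-1}\sum_l\cos(\nu_lx)$. Both
functions are $1$-Lipschitz. Hoeffding's inequality and a union bound over a grid of mesh
$\eps_{J+2}/4$ give a choice with $N\lesssim J^{15}$ and $|\rho-\rho_*|\le\eps_{J+2}$ for
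$|x|\le2^{J+3}$. On that range,
\begin{equation}\label{eq:rho}
-\eps_{J+2}\le\rho(x)\le\frac4{x^2}+\eps_{J+2},\qquad
\frac{\min(1,x^2)}{20}\le1-\rho(x)\le\frac{x^2}2 .
\end{equation}
For the lower bound on $1-\rho$, use $\rho_*(x)\le0.92$ when $|x|\ge1$, and
$1-\rho(x)\ge x^2(1-\rho(1))$ when $|x|\le1$.

Let $U_j$ act on $\reals^{2N}$ by rotating the $l$th coordinate plane through $\omega_j\nu_l$.
Let $g=N^{-1/2}(1,0,\dots,1,0)$ and $g_j(t)=U_j^{t-t_0}g$. Then $\|I-U_j\|\le\omega_j$ and
$\ip{g_j(s)}{g_j(t)}=\rho(\omega_jh)$.

Fix a smooth even $\chi\ge0$ that equals $1$ on $[0,\frac14]$, vanishes on $[\frac34,\infty)$,
is nonincreasing in between, and satisfies $\chi(u)^2+\chi(u-1)^2=1$ on $[0,1]$. For
$j_0\le j\le J+2$ define
\[
a_j(t)=\alpha_j\lambda(t)\chi(\log_2t-j),\qquad
\lambda(t)=\Big(1+\frac1{\log t}\Big)e^{-t/B},
\]
where $\alpha_{j_0}=1/\lambda(t_0)$, $\alpha_{j+1}=\sqrt{\theta_j}\,\alpha_j$, and
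\[
\theta_j=\begin{cases}
J^{-4}&\text{if }j=J,\\
1/2&\text{if $j\ne J$ is a jump and we are in the symmetric case},\\
1&\text{otherwise.}\end{cases}
\]
Thus $\alpha_J\asymp1$ in the general case and $\alpha_J\gtrsim J^{-1/2}$ in the symmetric
case. Also $|a_j^{(l)}|\lesssim\alpha_j2^{-jl}$ for $l\le3$.

Put $e_j(\beta)=y\in Y$ if $j=j_0$ or we are in the symmetric case. Otherwise put
$e_j(\beta)=(y,1)/\sqrt2\in Y\oplus\reals$. The stored copy of the measurements is
\[
c_t(\beta)=\bigoplus_{j=j_0}^{J+2}a_j(t)\,g_j(t)\otimes e_j(\beta).
\]
It lies in a space of dimension $O(nJ^{16})$, which we embed isometrically in $\reals^p$. On
the subspace $g\otimes Y$ of the first summand we use $g\otimes y\mapsto X^\top y$, and we send
its orthogonal complement into $\cW$. Then $c_{t_0}=X^\top y$, and $X$ annihilates every
summand but the first.

\paragraph{Step 3: correlations.}
Put $x_j=\ip{e_j(\beta)}{e_j(\beta')}$, $\rho_j=\rho(\omega_jh)$ and $\gamma_j=\rho_jx_j$. We
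claim that
\begin{align}
\|y-y'\|^2+\min(1,\omega_j^2h^2)&\lesssim1-\gamma_j\le\|y-y'\|^2+\omega_j^2h^2,
\label{eq:cor1}\\
1-\gamma_j&\ge(\theta_j-O(\eps_j))(1-\gamma_{j+1}).\label{eq:cor2}
\end{align}
We have $\frac14\|y-y'\|^2\le1-x_j\le\frac12\|y-y'\|^2$. So \eqref{eq:cor1} follows from
\eqref{eq:rho}, together with
\[
\gamma_j\le\max\{\eps_j,\min(\rho_j,x_j)\}\qquad\text{and}\qquad
1-\gamma_j\le(1-\rho_j)+(1-x_j).
\]
For \eqref{eq:cor2}, note that $\gamma_j=\gamma_{j+1}$ except in three situations.
\begin{itemize}
\item Suppose $j=j_0$ in the general case. Then
$\gamma_j-\gamma_{j+1}=-\rho_j(1-x_j)/2\lesssim\eps_j(1-\gamma_{j+1})$.
\item Suppose $j$ is a jump and $x_j=x_{j+1}\ge0$. If $\omega_{j+1}h\le1/4$, then
\[
1-\rho_{j+1}\le\min(1/32,\eps_j^2\omega_j^2h^2)\le1-\rho_j,
\]
so $\gamma_j\le\gamma_{j+1}$. Otherwise $\omega_jh\ge1/(4\eps_j)$, so
$\gamma_j-\gamma_{j+1}\lesssim\eps_j$, while $1-\gamma_{j+1}\gtrsim1$.
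\item Suppose $j$ is a jump and $x_j<0$. This happens only in the symmetric case, so
$\theta_j\le1/2$. Moreover $1-\gamma_j\ge1-\eps_j$ and $1-\gamma_{j+1}\le2$.
\end{itemize}
This proves \eqref{eq:cor2}.

\paragraph{Step 4: the stored copy evolves stably.}
We show that
\begin{equation}\label{eq:carrier}
\|[c]\|^2-\|[c^+]\|^2\ge14\|[\Delta c]\|^2+8\eta\|X[c]\|^2+B^{-1}\|[c]\|^2 .
\end{equation}
Let $u_i$ be the $i$th summand of $[c]$. The $i$th summand of $[\Delta c]$ is
$(I-U_i)u_i+U_i[(\Delta a_i)g_i\otimes e_i]$, and
$\eta\|X[c]\|^2\le\omega_{j_0}^2\|u_{j_0}\|^2$. So the left side of \eqref{eq:carrier} minus
the right side is at least
\[
\xi^2d(s)+\xi'^2d(t)-2\xi\xi'\sum_iM_i(s,t)\gamma_i ,
\]
where $d(t)=\sum_iM_i(t,t)$ and
\[
M_i(s,t)=(1-B^{-1}-36\omega_i^2)a_i(s)a_i(t)-a_i(s+1)a_i(t+1)
-28\,\Delta a_i(s)\Delta a_i(t).
\]
It suffices to prove that $d>0$ and
\begin{equation}\label{eq:minor}
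\sum_iM_i(s,t)\gamma_i\le\sqrt{d(s)d(t)} .
\end{equation}

Choose $j$ with $2^j\le s<2^{j+1}$, and put $T=2^j$, $\eps=\eps_j$ and $\mu=\alpha_j^2/T$.
Only $i=j,j+1$ contribute to the sum, and it vanishes if $t\ge4T$. On $[T,4T]^2$, the partial
derivatives of $M_j$ and $M_{j+1}$ of order $l\le2$ are $O(\mu T^{-l})$. This follows from
\eqref{eq:freq}, from $T\lesssim B$, and from writing $a_i(s)a_i(t)-a_i(s+1)a_i(t+1)$ as an
integral of first derivatives.

Suppose first that $h\le\eps T$. Then $s,t,s+1,t+1$ lie in $[T,2^{5/4}T]$. On this interval
only $a_j$ and $a_{j+1}$ can be nonzero, $a_j/\lambda$ is nonincreasing, and
\[
\theta_ja_j^2+a_{j+1}^2=\alpha_{j+1}^2\lambda^2,\qquad
-\lambda'/\lambda-B^{-1}\asymp j^{-2}/T .
\]
For $i=j,j+1$ we have $M_i(s,t)=-(a_i^2)'(s)-a_i(s)^2/B+O(\eps\mu)$. Since
$\theta_j\ge j^{-4}$ and $\eps=j^{-7}$, we obtain the first of the bounds
\begin{equation}\label{eq:M}
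\theta_jM_j+M_{j+1}\gtrsim\theta_jj^{-2}\mu,\qquad M_j\ge-O(\mu/T).
\end{equation}
For the second, $\omega_j^2\le j^{-7}/T$ and the decay of $\lambda$ give
\[
a_j(s+1)a_j(t+1)\le(1-B^{-1}-36\omega_j^2)a_j(s)a_j(t),
\]
and the last term of $M_j$ is $O(\mu/T)$.

Taking $h=0$ in \eqref{eq:M} shows that $d\gtrsim\theta_jj^{-2}\mu$ on $[T,2T)$. This holds for
every $j$, and $\theta_j\theta_{j+1}\gtrsim j^{-4}$. Hence
\begin{equation}\label{eq:d}
d(u)\gtrsim j^{-6}\mu\qquad\text{for integers }u\in[T,4T),\ u<t_1 .
\end{equation}

Still assuming $h\le\eps T$, we get from \eqref{eq:cor1} and \eqref{eq:freq} that
\[
1-\gamma_{j+1}\gtrsim\|y-y'\|^2+\frac{h^2}{\eps^2T^2},\qquad
\frac{1-\gamma_j}T\lesssim\eps(1-\gamma_{j+1}).
\]
Apply \eqref{eq:cor2} to the positive part of $M_j$, and bound its negative part by
\eqref{eq:M}. This gives
\begin{align}
M_j(1-\gamma_j)+M_{j+1}(1-\gamma_{j+1})
&\ge\big(\theta_jM_j+M_{j+1}-O(\eps\mu)\big)(1-\gamma_{j+1})\notag\\
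&\gtrsim j^{8}\mu h^2/T^2 .\label{eq:gain}
\end{align}
On the other hand, the kernel $M_j+M_{j+1}$ is symmetric. The derivative bounds and
\eqref{eq:d} give
\begin{align*}
(M_j+M_{j+1})(s,t)&=\tfrac12\big(d(s)+d(t)\big)+O(\mu h^2/T^2),\\
\tfrac12\big(d(s)+d(t)\big)-\sqrt{d(s)d(t)}&\le\frac{(d(s)-d(t))^2}{2d(s)}
\lesssim j^6\mu h^2/T^2 .
\end{align*}
Subtracting \eqref{eq:gain} proves \eqref{eq:minor}, because $j\ge j_0$ is large.

Now suppose $h>\eps T$ and $t<4T$. For $i=j,j+1$ we have $\omega_ih\ge1/\eps$, so
$|\gamma_i|\lesssim\eps$. The left side of \eqref{eq:minor} is $O(j^{-7}\mu)$, and
\eqref{eq:d} finishes the proof of \eqref{eq:carrier}.

\paragraph{Step 5: the stored copy controls slowly varying terms.}
Let $A(t)=(\sum_ja_j(t)^2)^{1/2}$ and $\vartheta=\|y-y'\|+h/t$. If $a_j(s)a_j(t)\ne0$, then
$\omega_jt\ge1$, so $1-\gamma_j\gtrsim\vartheta^2$ by \eqref{eq:cor1}. We have
\[
\|[c]\|^2=(\xi A(s)-\xi'A(t))^2+2\xi\xi'\Big(A(s)A(t)-\sum_ja_j(s)a_j(t)\gamma_j\Big)
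\]
and $\sum_ja_j(s)a_j(t)\le A(s)A(t)$. Therefore
\begin{equation}\label{eq:sep}
\|[c]\|\gtrsim|\xi A(s)-\xi'A(t)|+\vartheta\min\{\xi A(s),\xi'A(t)\}.
\end{equation}

Say that a map $w$ on $\Omega$ has \emph{size} at most $\Lambda$ if $\|w(\beta)\|\le\Lambda$
and $\|w(\beta)-w(\beta')\|\le\Lambda\|y-y'\|$. Let $w$ be such a map, and let $\varphi$ be a
smooth scalar function with $|\varphi/A|\le\Gamma$ and $|t(\varphi/A)'|\le\Gamma$ on
$[t_0,t_1]$. Then $\varphi w/A$ is bounded by $\Gamma\Lambda$, and its values at $(s,\beta)$
and $(t,\beta')$ differ by $O(\Gamma\Lambda\vartheta)$. So \eqref{eq:sep} gives
\begin{equation}\label{eq:read}
\|[\varphi w]\|\lesssim\Gamma\Lambda\,\|[c]\| .
\end{equation}

\paragraph{Step 6: adding the image.}
Rescale a fixed smooth bump to obtain a function $b$ supported in
$[\frac58 2^J,\frac78 2^J]$, with $\sum_tb(t)=1$ and $|b^{(l)}|\lesssim B^{-1-l}$ for
$l\le2$. Define
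\[
\sigma_j=\sum_{t=t_0}^{t_1}a_j(t)g_j(t),\qquad
w=\frac\beta\eta-\bigoplus_j\sigma_j\otimes e_j,\qquad q_t=b(t)w,\qquad z_t=c_t+q_t .
\]
Then $z_{t_0}=X^\top y$ and $\eta\sum_tz_t=\beta$, and $z_t$ is odd in the symmetric case. It
remains to prove \eqref{eq:goal}.

By \eqref{eq:rho} and \eqref{eq:freq},
\begin{equation}\label{eq:row}
\sum_{|l|\le2^{j+1}}|\rho(\omega_jl)|\lesssim\omega_j^{-1}+\eps_j2^j\lesssim\eps_j2^j .
\end{equation}
Hence $\|\sigma_j\|^2\lesssim\eps_j4^j$, and $w$ has size at most
$\sqrt\kappa/\eta+O(J^{-7/2}B)$. On $[2^{J-1},2^J]$ we have $A\asymp\alpha_J$ and
$|tA'|\lesssim A$. So \eqref{eq:read} applies to $b$ with $\Gamma\lesssim1/(\alpha_JB)$, and
to $\Delta b$ with $\Gamma\lesssim1/(\alpha_JB^2)$. In both cases of the proof, the hypothesis
on $B$ makes $\sqrt\kappa/(\eta\alpha_JB)$ as small as we wish when $C$ is large. Thus
\begin{equation}\label{eq:q}
\|[q]\|\le\tfrac14\|[c]\|,\qquad\|[\Delta q]\|\le\tfrac1{4B}\|[c]\| .
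\end{equation}

Put $\mathcal E=\|[c]\|^2/B$. We claim that also
\begin{equation}\label{eq:cross}
\|X[q]\|^2\le o(1)\mathcal E,\qquad
|\ip{[\Delta c]}{[q]}|\le\|[\Delta c]\|^2+o(1)\mathcal E .
\end{equation}
We split $w$ into four parts.

(i) The part $(I-X^\top X)\beta/\eta$ is orthogonal to the row space of $X$ and to $\cW$. It
contributes to neither expression.

(ii) The part $w_0=X^\top y/\eta-\bigoplus_{j\le J/3}\sigma_j\otimes e_j$ has size
$O(B^{1/3})$ for large $B$. By \eqref{eq:read},
$\|[bw_0]\|^2\lesssim JB^{-1/3}\mathcal E$. Since $Xw=Xw_0$, this proves the first claim. It
also gives $|\ip{[\Delta c]}{[bw_0]}|\le\|[\Delta c]\|^2+o(1)\mathcal E$.

For the other indices, put $\phi_j(t)=a_j(t)\ip{g_j(t)}{\sigma_j}$. Then
\begin{equation}\label{eq:phi}
\ip{[\Delta c]}{[b\,\sigma_j\otimes e_j]}=\ip{[(\Delta\phi_j)e_j]}{[be_j]},\qquad
\|[be_j]\|\lesssim\frac{\|[c]\|}{\alpha_JB}.
\end{equation}

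(iii) Let $J/3<j\le J$. The support of $a_j$ lies inside $[t_0,t_1]$, so
\[
\phi_j(t)=a_j(t)\sum_{|l|\le2^{j+1}}\rho(\omega_jl)\,a_j(t+l).
\]
This formula extends $\phi_j$ smoothly to real $t$. By \eqref{eq:row}, both $|\Delta\phi_j|$
and $|t(\Delta\phi_j)'|$ are $O(J^{-7})$. On all of $[t_0,t_1]$ we have
$A\gtrsim\alpha_{J+1}\gtrsim J^{-5/2}$ and $|tA'|\lesssim J^2A$. So \eqref{eq:read} gives
$\|[(\Delta\phi_j)e_j]\|\lesssim J^{-5/2}\|[c]\|$. Each inner product in \eqref{eq:phi} is
then $O(J^{-2}\mathcal E)$, and their sum is $O(J^{-1}\mathcal E)$.

(iv) Let $j\in\{J+1,J+2\}$. Summation by parts gives $\|(I-U_j)\sigma_j\|\lesssim\alpha_j$,
and clearly $\|\sigma_j\|\lesssim\alpha_j2^j$. Hence $|\Delta\phi_j|\lesssim\alpha_{J+1}^2$.
The inner product in \eqref{eq:phi} vanishes unless $s\le2^J$ and $t\ge2^{J+1/4}-1$. In that
event $\Delta\phi_j(s)=0$ and $\vartheta\gtrsim1$, so \eqref{eq:sep} gives
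$\xi'\alpha_{J+1}\lesssim\|[c]\|$. The inner product is therefore
$O(\mathcal E\alpha_{J+1}/\alpha_J)=O(J^{-2}\mathcal E)$. This proves \eqref{eq:cross}.

Finally, $2\ip{[\Delta c]}{[c]}\ge\|[c]\|^2-\|[c^+]\|^2$. Combining \eqref{eq:carrier},
\eqref{eq:q} and \eqref{eq:cross} yields
\begin{align*}
\ip{[\Delta z]}{[z]}&\ge6\|[\Delta c]\|^2+4\eta\|X[c]\|^2
+\big(\tfrac12-\tfrac5{16}-o(1)\big)\mathcal E,\\
3\|[\Delta z]\|^2+2\eta\|X[z]\|^2&\le6\|[\Delta c]\|^2+4\eta\|X[c]\|^2+o(1)\mathcal E .
\end{align*}
This proves \eqref{eq:goal} for all $B$ above an absolute constant, which we absorb into $C$.
\qed

\subsection{Proof of Theorem~\ref{thm:convex}}

We use the extension theorem of Azagra and Mudarra \cite[Theorem~1.3]{AM}. It states that if
values $f$ and vectors $G$, given on any subset of a Hilbert space, satisfy
\[
f(z')-f(z)-\ip{G(z)}{z'-z}\ge\frac1{2M}\|G(z)-G(z')\|^2\qquad\text{for all }z,z',
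\]
then they are the values and gradients of a convex function on the whole space with
$M$-Lipschitz gradient. We keep the notation $\Omega$ and $Y$, and primes denote evaluation at
$\beta'$.

\begin{lemma}\label{lem:couple}
Let $h$ and $\psi$ map $\Omega$ to unit vectors in two Euclidean spaces, with
$\frac12\|h-h'\|^2\le\|\psi-\psi'\|^2\le2\|h-h'\|^2$. Then there is a convex function $k$ with
$8$-Lipschitz gradient such that
\[
\nabla k(ah,b\psi)=\big((a-b/4)h,\ (b-a/4)\psi\big)\qquad
\text{for all }a,b\ge0,\ \beta\in\Omega .
\]
\end{lemma}

\begin{proof}
Put $z=(ah,b\psi)$ and $w=(bh,a\psi)$. Prescribe $f(z)=\frac12\|z\|^2-\frac14ab$ and
$G(z)=z-\frac14w$. For two such points let $q=(a-a')^2+(b-b')^2$ and
$e=\max(\|h-h'\|^2,\|\psi-\psi'\|^2)\le4$. Then
\[
\|z-z'\|^2\ge q+\tfrac e2(aa'+bb'),\qquad \|w-w'\|^2\le q+e(aa'+bb')\le2\|z-z'\|^2 .
\]
So $G$ is well defined and $\|G(z)-G(z')\|^2\le2\|z-z'\|^2$. Since
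$a'b+ab'\le q/2+aa'+bb'$,
\begin{align*}
a'b'-ab-\ip w{z'-z}
&=(a-a')(b-b')+\tfrac12\big(a'b\|h-h'\|^2+ab'\|\psi-\psi'\|^2\big)\\
&\le\tfrac32\|z-z'\|^2 .
\end{align*}
Hence $f(z')-f(z)-\ip{G(z)}{z'-z}\ge\frac18\|z-z'\|^2\ge\frac1{16}\|G(z)-G(z')\|^2$, and the
extension theorem applies with $M=8$.
\end{proof}

Identify $Y$ with $\reals^n$, and let $Q=I-X^\top X$. For $0<\tau\le1/(2\sqrt\kappa)$ and
$\beta\in\Omega$, define the unit vectors
\[
h=(y_+,y_-),\qquad
\psi=\Big(\frac y{\sqrt2},\ \sqrt{\tfrac12-\tau^2\|Q\beta\|^2},\ \tau Q\beta\Big),
\]
where $y_\pm$ are the coordinatewise positive and negative parts. The map
$w\mapsto(\frac12-\|w\|^2)^{1/2}$ is $1$-Lipschitz for $\|w\|\le\frac12$. Hence both
$\|h-h'\|^2$ and $\|\psi-\psi'\|^2$ lie between $\frac12\|y-y'\|^2$ and $\|y-y'\|^2$.
Lemma~\ref{lem:couple} gives a function $k_1$ for the pair $(y,h)$ and a function $k_2$ for
the pair $(h,\psi)$.

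Use mutually orthogonal groups of coordinates $(u,x,v)$ in $\reals^p$. The group
$u\in\reals^n$ describes $X^\top Y$. The group $x=(x^+,x^-)\in\reals^{2n}$ lies in $\cW$. The
group $v$ consists of $n+1$ further coordinates in $\cW$, followed by $\spn(Q\cM)$. For
$0\le\delta\le B^{-1/2}$ let
\[
r=\tfrac12\|(u-x^+)_+\|^2+\tfrac12\|(-u-x^-)_+\|^2+k_1(u,\delta x)+B^{-1}k_2(x,v),
\]
with no dependence on any remaining coordinates. This function is convex, and its gradient has
Lipschitz constant at most $3+8+8=19$.

For $\beta\in\Omega$, the Neumann iterates are $(\xi_ty,a_th,b_t\psi)$, where
$(\xi_0,a_0,b_0)=(\eta,0,0)$ and
\begin{align*}
\xi_{t+1}&=\xi_t-\eta\big(2\xi_t+(\xi_t-a_t)_+-\delta a_t/4\big),\\
a_{t+1}&=a_t+\eta\big((\xi_t-a_t)_++\delta\xi_t/4-\delta^2a_t-(a_t-b_t/4)/B\big),\\
b_{t+1}&=b_t+\eta(a_t/4-b_t)/B .
\end{align*}
This follows by induction, since for $\eta=1/20$ the recursion preserves nonnegativity. Note
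that it involves neither $\beta$ nor $\tau$.

We have $a_1\ge\eta^2$ and $a_{t+1}\ge(1-2\eta/B)a_t$. So $a_t\ge\eta^2/2$ for $1\le t\le B$,
and it follows that
\[
b_t\ge\frac{(t-1)\eta^3}{16B},\qquad \xi_t\ge\frac{\eta^3\delta}8\qquad(2\le t\le B).
\]
At $\delta=0$ we have $\xi_{t+1}\le(1-2\eta)\xi_t$, so $\sum_{t\le B}\xi_t\le1/2$. At
$\delta=B^{-1/2}$ this sum exceeds $1$ for large $B$. By continuity, some $\delta$ makes it
equal to $1$. Fix this $\delta$ and set $\tau=1/\sum_{t\le B}b_t$. Then $\tau\lesssim1/B$, so
$\tau\le1/(2\sqrt\kappa)$ when $C$ is large. Therefore
\[
\Pi\bN(X\beta)=\Big(\sum_{t\le B}\xi_t\Big)X^\top X\beta
+\Big(\sum_{t\le B}b_t\Big)\tau Q\beta=\beta .
\]
The recursion is positively homogeneous, so the same holds for all $\beta\in\cM$. \qed

\subsection{Proof of Theorem~\ref{thm:sym}(a) and (c)}

By symmetry we may assume $\|y\|=1$. For $t\ge0$ put $z_t=F^t(\eta X^\top y)$,
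$E_t=\|z_t\|^2$, $d_t=E_t-E_{t+1}$ and $K(s,t)=\ip{z_s}{z_t}$. Since $F(0)=0$,
inequality \eqref{eq:diss} shows that $E_t$ is nonincreasing, with $E_0\le1$, and that
\begin{equation}\label{eq:orbit}
\sum_{h\ge0}K(0,h)^2\le\eta^2\sum_{h\ge0}\|Xz_h\|^2\le1,\qquad
\|z_t-z_{t+1}\|^2\le\frac1{t+1}.
\end{equation}
The second bound holds because the squared step lengths are nonincreasing and sum to at most
$1$.

\paragraph{Part (a).}
Symmetry and nonexpansiveness give $\|az_{s+1}+bz_{t+1}\|\le\|az_s+bz_t\|$ for all real $a,b$.
Equivalently,
\begin{equation}\label{eq:odd}
|K(s,t)-K(s+1,t+1)|\le\sqrt{d_sd_t}.
\end{equation}
Fix integers $1\le s\le H\le t$. Telescoping \eqref{eq:odd} and applying Cauchy--Schwarz gives
\[
|K(s,s+h)|\le|K(0,h)|+\Big(\sum_{i<s}d_{i+h}\Big)^{1/2}.
\]
Hence $\sum_hK(s,s+h)^2\le2+2s\le4s$, and some $h\in\{1,\dots,H\}$ satisfies
$K(s,s+h)\le2\sqrt{s/H}$. Telescoping again, now from $s$ to $t$, gives
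\[
K(t,t+h)\le2\sqrt{s/H}+\tfrac12(E_s-E_t)+\tfrac12(E_{s+h}-E_{t+h}).
\]
On the other hand, \eqref{eq:orbit} gives
\[
K(t,t+h)=\tfrac12\big(E_t+E_{t+h}-\|z_t-z_{t+h}\|^2\big)
\ge\tfrac12(E_t+E_{t+h})-\frac{H^2}{2t}.
\]
Comparing the two bounds and using the monotonicity of $E$, we get
\[
2E_{2t}\le E_s+2\sqrt{s/H}+\frac{H^2}{2t}.
\]

Start from $s_0=1$. Given $s_k$, take $H=16^ks_k$, $t=4^kH^2$ and $s_{k+1}=2t$. Then
$2E_{s_{k+1}}\le E_{s_k}+3\cdot4^{-k}$, so $2^kE_{s_k}\le7$. By induction,
$\log_2s_k=11\cdot2^k-10k-11$. It follows that
\[
E_t\le\frac{154}{\log_2t}\qquad(t\ge2).
\]
Summing $\sqrt{E_t}$ over $t\le B$ proves the bound on $\bN$. Exactness then gives
$B+1\gtrsim\sqrt{\kappa_0\log(B+2)}$. Since $B+1\ge\sqrt{\kappa_0}$ by
Lemma~\ref{lem:lower}, the bound on the depth follows.

\paragraph{Part (c).}
Write $R=\nabla r$ with $r(0)=0$. Then $r\ge0$ and $r(az)=a^2r(z)$. The function
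$f(z)=\eta(\frac12\|Xz\|^2+r(z))$ is convex with $1$-Lipschitz gradient. Put
$g_t=\nabla f(z_t)=z_t-z_{t+1}$ and $\phi_t=\sqrt{2f(z_t)}$. Euler's identity gives
$\ip{g_t}{z_t}=\phi_t^2$. The inequality $f(az_t)\ge f(z_s)+\ip{g_s}{az_t-z_s}$ holds for all
real $a$, and so $|\ip{g_s}{z_t}|\le\phi_s\phi_t$. Also $K(0,t)\le\eta\|Xz_t\|\le\phi_t$. With
$S_t=1+\sum_{s<t}\phi_s$, we obtain
\begin{equation}\label{eq:ES}
E_t=K(0,t)-\sum_{s<t}\ip{g_s}{z_t}\le\phi_tS_t .
\end{equation}

Let $V_t=E_t+\phi_t^2$, so that $V_t\le\phi_tS_{t+1}$. We have $d_t=2\phi_t^2-\|g_t\|^2$, and
the descent lemma gives $\phi_t^2-\phi_{t+1}^2\ge\|g_t\|^2$. Therefore
\[
V_{t+1}\le V_t-2\phi_t^2\le V_t\Big(1-\frac{2\phi_t}{S_{t+1}}\Big)
\le V_t\frac{S_t^2}{S_{t+1}^2}.
\]
Thus $E_tS_t^2\le V_0\le2$. By \eqref{eq:ES}, $S_{t+1}^2\ge S_t^2+2E_t$, so
$S_t^2\ge(2t+1)E_t$. Together these give $\|z_t\|\le(t+\frac12)^{-1/4}$. Since $x^{-1/4}$ is
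convex,
\[
\|\bN(y)\|\le\int_0^{B+1}x^{-1/4}\,dx=\tfrac43(B+1)^{3/4}.
\]
Exactness forces the right side to be at least $\sqrt{\kappa_0}$, and $(3/4)^{4/3}>2/3$. \qed

\end{document}
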